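\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\fisher}{\mathrm{I}}
\allowdisplaybreaks

\title{Optimal Distributed Estimation of Correlations\\ in Additive Noise Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold unlimited i.i.d.\ copies of $X$ and of $Y=\rho X+Z$, where the distribution of $X$ is known and the independent noise $Z$ is arbitrary. They wish to estimate $\rho$ by exchanging $k$ bits on average. Hadar and Shayevitz found inputs for which the mean squared error decays much faster than the Gaussian rate $1/k$, and asked for lower bounds. We determine the number of bits needed to reach a given error for \emph{every} input of finite variance, up to universal constant factors. The answer is an explicit functional of the tail of $X$. It is attained by a single message and cannot be improved by interaction. In particular, the rate $1/k$ is optimal if and only if $X$ is sub-Gaussian. We then obtain exact asymptotics in three regimes. For sub-Gaussian inputs the optimal one-way error is $(1+o(1))/(2\sigma_*^2k\ln2)$, where $\sigma_*^2$ is the optimal variance proxy, and we find the corresponding constant for vector inputs. For tails $e^{-bt^\beta}$ with $\beta<2$ it is $(1+o(1))(b/(k\ln 2))^{2/\beta}$. For Pareto tails of index $\alpha$ it is $2^{-(2/(\alpha+1)+o(1))k}$, with or without interaction.
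\end{abstract}

\section{Introduction and Main Results}
When two related signals are recorded at different sites, each site can learn its own marginal as accurately as its data allow. The dependence between the signals must in general be learned by communicating. If data are plentiful, the accuracy is governed by the number of bits exchanged, and one would like to know what replaces the $1/n$ law of classical statistics.

We study this question for the additive noise families of Hadar and Shayevitz~\cite{HS}. Let $p_X$ be a known distribution with zero mean and unit variance. The family $\mathscr F(p_X)$ consists of all the joint distributions of the form
\begin{align}\label{eq:model}
Y=\rho X+Z,\qquad X\sim p_X,\quad \E Z=0,\quad \E Z^2=1-\rho^2,
\end{align}
where $\rho\in[-1,1]$, and $Z$ is independent of $X$ and otherwise arbitrary. Alice sees the first components of as many i.i.d.\ pairs as she likes, and Bob sees the second components. Let $R(k)$ be the minimax mean squared error with which Bob can estimate $\rho$ when $k$ bits are exchanged on average, and let $K(\eps)$ be the number of bits needed to reach error $\eps^2$. When only Alice may speak we write $R_1(k)$ and $K_1(\eps)$.

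For jointly Gaussian samples, an error of $(1+o(1))/(2k\ln2)$ was attained in~\cite{HS} and later shown to be minimax optimal in~\cite{HLPS}. A bit is then worth a constant number of samples. It was also discovered in~\cite{HS} that this is not a general law: the error is $O(1/k^2)$ for a Laplace input, and exponentially small for a Pareto input. That work closes by asking for lower bounds in terms of the number of bits and the richness of the family. To our knowledge, none has been given for the families $\mathscr F(p_X)$ with a non-Gaussian input.

Our main result answers this question for all inputs at once. Define
\begin{align}\label{eq:Psi}
V(t)=\E[X^2;|X|\ge t],\qquad
\Psi(T)=\inf_{0<t\le T}\ \frac{T^2}{t^2}\,\ln\Big(e+\frac{t^2}{V(t)}\Big),
\end{align}
with $1/0=\infty$. Theorem~\ref{thm:main} (Section~\ref{s:general}) shows that for small $\eps$,
\begin{align}
c\,\Psi(1/\eps)\le K(\eps)\le K_1(\eps)\le C\,\Psi(1/\eps),
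\end{align}
where the constants \emph{do not depend on $p_X$}. Roughly speaking, accuracy $1/T$ requires $(T/t)^2$ samples of magnitude $t$, and the logarithm is the price of pointing at one of them. No protocol, with any number of rounds, does essentially better than pointing at samples of the best magnitude. It follows that the rate $1/k$ is optimal precisely for the sub-Gaussian inputs, and that no input allows a faster than exponential decay.

In Section~\ref{s:sharp} we find exact constants in the one-way setup of~\cite{HS}. For every sub-Gaussian input, Theorem~\ref{thm:subg} gives
\begin{align}
R_1(k)=\frac{1+o(1)}{2\sigma_*^2\,k\ln2},\qquad
\sigma_*^2=\sup_{\lambda\neq0}\frac{2\ln\E e^{\lambda X}}{\lambda^2}.
\end{align}
The same theorem covers the case where Alice observes a vector. If instead $\Pr(|X|\ge t)=e^{-(b+o(1))t^\beta}$ with $0<\beta<2$, then by Theorem~\ref{thm:weibull},
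\begin{align}
R_1(k)=(1+o(1))\Big(\frac{b}{k\ln2}\Big)^{2/\beta}.
\end{align}
In particular, the threshold estimator of~\cite{HS} is asymptotically minimax for the Laplace input.

In Section~\ref{s:pareto} we consider Pareto tails of index $\alpha>2$, where a constant factor in the number of bits changes the exponent of the error. Theorem~\ref{thm:pareto} shows that both $R(k)$ and $R_1(k)$ equal
\begin{align}
2^{-\left(\frac{2}{\alpha+1}+o(1)\right)k}.
\end{align}
This exponent is strictly larger than the exponent $\frac2\alpha\cdot\frac{\alpha-2}{\alpha-1}$ attained in~\cite{HS}.

All the lower bounds follow one plan. We construct noise distributions under which different correlations produce exactly the same marginal of $Y$, and under which Bob cannot recognize Alice's large samples. We then split the input at a level that depends on the budget. The samples above this level are too rare to be located, which we show by a spectral argument. The samples below it carry a limited amount of information per bit.

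\subsection{Related Work}
Estimation from compressed remote data was studied at a positive rate per sample by Zhang and Berger~\cite{ZB}, Ahlswede and Burnashev~\cite{AB}, and Han and Amari~\cite{HA}. The closest lower bound to ours is that of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} for Gaussian and binary symmetric pairs. It uses the symmetric strong data processing inequality of Liu, Cuff and Verd\'u~\cite{LCV}. We follow~\cite{HLPS} in reducing estimation to testing independence, but an inequality that is linear in $k$ and quadratic in $\rho$ cannot by itself produce a rate other than $1/k$. Sahasranand and Tyagi~\cite{ST} considered the dependence on the dimension for Gaussian vectors. Rahmani, Yassaee and Aref~\cite{RYA} did so, up to logarithmic factors, in the worst case over sub-Gaussian distributions, and showed that interaction can help for vectors. Liu~\cite{Liu} showed that it can also improve the rate in nonparametric problems.

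Several ingredients of our proofs have earlier sources. Sending the index of a large sample is the idea of~\cite{HS}, and shortening this index by means of Bob's samples appears in~\cite{HLPS}. Lemma~\ref{lm:spectral} is a perturbative form of Witsenhausen's tensorization of maximal correlation~\cite{Wit}, and Lemma~\ref{lm:poly} adapts Razborov's polynomial method~\cite{Raz}. Conditioning on the past of one sequence and the future of the other is a device of Csisz\'ar and K\"orner~\cite{CK}, and the projection of the score in Lemma~\ref{lm:fisher} is the one underlying the estimators of~\cite{HA}. The use of geometric convolution series to obtain nonnegative densities goes back to Ruzsa and Sz\'ekely~\cite{RS}; see also~\cite{PST}.

\subsection{Notations and preliminaries}
The logarithm $\log$ is to base $2$, and the divergence $D(\cdot\|\cdot)$ is in nats. The Fisher information of a density $g$ is $\fisher(g)=\int g'^2/g$. The positive constants $c,C$ may change from line to line. They are universal in Section~\ref{s:general}. Later they may depend on $p_X$ and on other quantities that are held fixed, but never on the number of bits or samples.

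A \emph{protocol} acts on $n$ sample pairs, where $n$ is finite and chosen freely. It is a binary tree, at each internal node of which a designated party sends a bit computed from its samples and a shared random seed. At a leaf, Bob outputs an estimate. The protocol is \emph{one-way} if all the nodes are Alice's, so that she sends a prefix-free message. Its \emph{cost} and \emph{risk} are the suprema over the family of the expected number of bits and of the mean squared error. Thus $R(k)$ is the infimum of the risk at cost at most $k$, and $K(\eps)$ is the infimum of the cost at risk at most $\eps^2$.

The waiting time for an event of probability $p$ can be encoded with $\log(1/p)+3$ bits on average. To keep $n$ finite we cut such waiting times off at a large constant and project the estimate onto the parameter set. This does not increase the entropy and adds arbitrarily little to the risk, so we do not mention it again.

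We use the inequality $\int\varphi\,d\mu\le D(\mu\|\nu)+\ln\int e^\varphi d\nu$ of Donsker and Varadhan, and the following weighted versions of Pinsker's inequality.
\begin{lemma}[Bolley and Villani {\cite[Theorem 2.1]{BV}}]\label{lm:BV}
For probability measures $\mu,\nu$ with $D=D(\mu\|\nu)$, and any $\varphi\ge0$,
\begin{align}
\int\varphi\,d|\mu-\nu|&\le\Big(\frac32+\ln\int e^{2\varphi}d\nu\Big)\Big(\sqrt D+\frac D2\Big),\label{eq:BV1}\\
\Big(\int\varphi\,d|\mu-\nu|\Big)^2&\le2\Big(1+\ln\int e^{\varphi^2}d\nu\Big)D.\label{eq:BV2}
\end{align}
\end{lemma}

Given a density $g$ for $Y$, let $Q=p_X\times g$. A \emph{kernel} is a $Q$-integrable function $h(x,y)$, and $\|h\|$ is its norm as an integral operator from $L^2(g)$ to $L^2(p_X)$. The Schur test reads
\begin{align}\label{eq:schur}
\|h\|^2\le\sup_x\int|h(x,y)|g(y)dy\ \cdot\ \sup_y\E|h(X,y)|.
\end{align}
A kernel is \emph{centered} if it has zero mean in each variable for every value of the other. We write $P_h$ for the measure $(1+h)Q$. An \emph{$m$-bit event} is the event that a protocol halts within $m$ bits with an estimate in a prescribed set. For a fixed seed, it is a union of at most $2^m$ cells of a partition of the sample space into at most $2^{m+1}$ rectangles.

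\begin{lemma}\label{lm:spectral}
Let $h,h'$ be centered kernels, possibly complex, of norm at most $1/2$. For bounded functions $u(x^n)$ and $v(y^n)$,
\begin{align}\label{eq:spec}
\Big|\int uv\,dP_h^n\Big|\le\|u\|_2\|v\|_2,\qquad
\Big|\int uv\,d(P_h^n-P_{h'}^n)\Big|\le\|h-h'\|\,\|u\|_2\|v\|_2 .
\end{align}
Consequently, every $m$-bit event $E$ satisfies $|P_h^n(E)|\le2^{m/2}$ and
\begin{align}\label{eq:specE}
|P_h^n(E)-P_{h'}^n(E)|\le\|h-h'\|\sqrt{2^mQ^n(E)} .
\end{align}
\end{lemma}
\begin{proof}
Split each $L^2$ space into the constants and the zero-mean functions. The operator with kernel $1+h$ is then $1\oplus h$, so its $n$-th tensor power is a direct sum of copies of $h^{\otimes j}$, $0\le j\le n$. Now~\eqref{eq:spec} follows from $\|h^{\otimes j}\|\le1$ and $\|h^{\otimes j}-h'^{\otimes j}\|\le j2^{1-j}\|h-h'\|\le\|h-h'\|$. For the rest, sum~\eqref{eq:spec} over the rectangles of $E$, average over the seed, and apply the Cauchy--Schwarz inequality.
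\end{proof}

\section{Estimating a correlation with an arbitrary input}\label{s:general}
We describe two one-way estimators, and then show that for any input and any accuracy one of them is optimal up to a universal factor.

\subsection{Window estimator}
Fix $s>0$ with $p_s=\Pr(s\le|X|<2s)>0$, an integer $N\ge1$, and $\delta\in(0,1]$. Alice sends the first $N$ indices $J_1,\dots,J_N$ at which $s\le|X_i|<2s$, and the signs of these samples. She also sends the value $\hat A$ obtained by rounding $\sum_i|X_{J_i}|$ down to the grid $Ns(1+\delta\mathbb Z)$. Bob computes
\begin{align}
\hat\rho=\frac1{\hat A}\sum_{i=1}^N\sgn(X_{J_i})Y_{J_i}.
\end{align}
\begin{proposition}\label{pr:window}
This estimator has risk at most $\delta^2+1/(Ns^2)$ and cost at most $N(\log(1/p_s)+4)+\log(1/\delta)+2$.
\end{proposition}
\begin{proof}
Given Alice's samples, the bias is at most $\delta$ and the variance is at most $N/\hat A^2\le1/(Ns^2)$. The message consists of $N$ waiting times, $N$ signs, and one of $\lceil1/\delta\rceil$ grid points.
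\end{proof}

\subsection{Moving window estimator}
If $X$ has only two moments, $V(T)$ may come from values so far beyond $T$ that their indices are too long to send. Such values leave a visible trace in Bob's samples unless $\rho$ is tiny, so a residue of the index will do. To cover all the scales at once, we let the window move with the index.

Let $T\ge2$ with $V(T)>0$, and set
\begin{align}
b=V(T)/T^3,\qquad x_i=\sqrt{bi},\qquad M=\lceil T^4/b\rceil .
\end{align}
Call $i\le n$ a \emph{hit} if $|X_i|\ge T$ and $x_i\le|X_i|\le(1+1/T)x_i$. If there is no hit, Alice says so and Bob outputs $0$. Otherwise let $J$ be the first hit. Alice sends $\sgn(X_J)$, the residue of $J$ modulo $M$, and whether $J\le M$. If $J\le M$, Bob knows $J$ and sets $\hat J=J$. If not, he lets $\hat J$ be the first index $i>M$ with this residue that satisfies $|Y_i|\ge x_i/T$, and outputs $0$ if there is none. His estimate is $\sgn(X_J)Y_{\hat J}/x_{\hat J}$, projected onto $[-1,1]$.

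\begin{proposition}\label{pr:moving}
For large enough $n$, this estimator has risk at most $26/T^2$ and cost at most $\log(T^7/V(T))+5$.
\end{proposition}
\begin{proof}
There are at most $4M+1$ messages, which gives the cost. Since $1-(1+1/T)^{-2}\ge1/T$, a value $x$ with $|x|\ge T$ lies in at least $x^2/(bT)-1$ windows. The probabilities of a hit, summed over all $i\ge1$, therefore add up to at least $T^2-1$. For large $n$, the probability of no hit is thus at most $e^{-T^2/2}\le2/T^2$.

Given $J$, each other pair is conditioned at most on not being a hit, an event of probability at least $3/4$. The $l$-th index that Bob inspects exceeds $lM$. Hence the probability that an index other than $J$ passes his test is at most
\begin{align}
\frac43\sum_{l\ge1}\Pr\Big(Y^2\ge\frac{blM}{T^2}\Big)\le\frac{4T^2}{3bM}\le\frac4{3T^2}.
\end{align}
Outside these two events, Bob's estimate before projection is either $\rho^*=\sgn(X_J)Y_J/x_J$ or $0$, and it is $0$ only if $|\rho^*|<1/T$. Given Alice's samples, $\rho^*$ has bias at most $1/T$ and variance at most $x_J^{-2}\le4/T^2$. The risk is therefore at most $(2\cdot5+2+4\cdot\frac{10}3)/T^2$.
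\end{proof}

\subsection{The optimal number of bits}
Write $L(t)=\ln(e+t^2/V(t))$ and $\kappa(T)=\Psi(T)/T^2=\inf_{t\le T}L(t)/t^2$. The function $\kappa$ is nonincreasing, and for $T\ge1$ and $0<t\le T$,
\begin{align}\label{eq:facts}
\kappa(T)\le5,\qquad \Psi(T)\ge\ln(e+T^2),\qquad
\Pr(|X|\ge t)\le\min\Big\{1,\frac{V(t)}{t^2}\Big\}\le4e^{-\kappa(T)t^2}.
\end{align}
These follow from $V(1/2)\ge3/4$, from $V\le1$, and from $e^{\kappa(T)t^2}\le e+t^2/V(t)$, respectively.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\eps_0>0$ such that for every $p_X$ with zero mean and unit variance, and every $\eps\le\eps_0$,
\begin{align}
c\,\Psi(1/\eps)\le K(\eps)\le K_1(\eps)\le C\,\Psi(1/\eps).
\end{align}
\end{theorem}
The proof occupies the next subsection.

\begin{corollary}
If $X$ is sub-Gaussian then $R(k)=\Theta(1/k)$, and otherwise $R_1(k)=o(1/k)$. For every input, $R(k)\ge2^{-Ck}$ for all large $k$.
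\end{corollary}
\begin{proof}
If $\lim_T\kappa(T)>0$, then $X$ is sub-Gaussian by~\eqref{eq:facts}. Conversely, if $X$ is sub-Gaussian then $V(t)=e^{-\Omega(t^2)}$, and the limit is positive since $L\ge1$. The last claim follows from $\Psi(T)\ge2\ln T$.
\end{proof}

\begin{example}[Log-normal tails]
If $\Pr(|X|\ge t)=e^{-\Theta(\ln^2t)}$, then $\Psi(T)=\Theta(\ln^2T)$ and hence $R(k)=e^{-\Theta(\sqrt k)}$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Upper bound.}
Let $T=6/\eps$, so that $\Psi(T)\le36\Psi(1/\eps)$. Fix $t\le T$ with $V(t)>0$. It suffices to attain risk $26/T^2$ at cost $C(T/t)^2L(t)$.

If $V(T)\ge V(t)/2$, we use Proposition~\ref{pr:moving}. Its cost is at most $CL(T)$, and $L(T)\le L(t)+\ln(2T^2/t^2)\le3(T/t)^2L(t)$.

Otherwise there is $j\ge0$ such that $s=2^jt<T$ and $\E[X^2;s\le|X|<2s]\ge2^{-j-2}V(t)$. Then $p_s\ge2^{-3j-4}V(t)/t^2$. We use Proposition~\ref{pr:window} with $\delta=1/T$ and $N=\lceil T^2/s^2\rceil\le2\cdot4^{-j}(T/t)^2$. The risk is at most $2/T^2$, and the cost is at most $C4^{-j}(T/t)^2(j+L(t))+\log T+2$. By~\eqref{eq:facts}, this is at most $C(T/t)^2L(t)$.

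\paragraph{Lower bound.}
We first show that a weak dependence is hard to detect. What matters in the following lemma is the sub-Gaussian size of the kernel, which may be far smaller than its maximum.

\begin{lemma}\label{lm:bulk}
Let $h$ be a real centered kernel with $|h(x,y)|\le w(x)\le1/8$, and let $v>0$ satisfy $\E e^{w(X)^2/v}\le e^5$. Then every $m$-bit event satisfies $|P_h^n(E)-Q^n(E)|\le4\sqrt{v(m+1)}$.
\end{lemma}
\begin{proof}
Fix the seed, and a rectangle $A\times B$ of the associated partition that has positive probability. Conditioned on this rectangle, $Q^n$ is a product $\mu\times\nu$. Let $\mu_i$ be the law of $X_i$ given $X^{>i}$ under $\mu$, and let $\nu_i$ be the law of $Y_i$ given $Y^{<i}$ under $\nu$. Write $h_i=h(x_i,y_i)$ and
\begin{align}
\tilde h_i=h_i-\mu_ih_i-\nu_ih_i+\mu_i\nu_ih_i ,
\end{align}
where $\mu_i$ averages over $x_i$ and $\nu_i$ over $y_i$. This is a function of $(x^{\ge i},y^{\le i})$, it is bounded by $1/2$, and $\mu_i\tilde h_i=\nu_i\tilde h_i=0$.

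Consider the measure $\pi=\prod_j(1+\tilde h_j)\cdot(\mu\times\nu)$. Integrating out $y_n,\dots,y_{i+1}$ in this order removes the factors with $j>i$. Integrating out $x_1,\dots,x_{i-1}$ then removes those with $j<i$. So $\pi$ is a probability measure, under which $(X^{\ge i},Y^{\le i})$ has density $1+\tilde h_i$ relative to its law under $\mu\times\nu$. By Jensen's inequality and $\ln z\le z-1$,
\begin{align}
\ln\frac{Q^n(A\times B)}{P_h^n(A\times B)}
&=-\ln\E_\pi\prod_i\frac{1+h_i}{1+\tilde h_i}
\le\sum_i\E_{\mu\times\nu}\Big[(1+\tilde h_i)\frac{\tilde h_i-h_i}{1+h_i}\Big]\nonumber\\
&\le\sum_i\E_{\mu\times\nu}\big[-h_i+2(h_i-\tilde h_i)^2\big].\label{eq:rect}
\end{align}
Let $D_i=D(\mu_i\|p_X)$ and $D_i'=D(\nu_i\|g)$. Since $h$ is centered, \eqref{eq:BV2} gives $(\mu_ih_i)^2\le12vD_i$, and Pinsker's inequality gives $(\nu_ih_i)^2\le w(x_i)^2\min\{4,2D_i'\}$. Also, $\mu_iw^2\le v(D_i+5)$ by the Donsker--Varadhan inequality. Hence
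\begin{align}
\mu_i\nu_i(h_i-\tilde h_i)^2\le\nu_i(\mu_ih_i)^2+\mu_i(\nu_ih_i)^2\le16v(D_i+D_i').
\end{align}
By the chain rule, $\sum_i\E_{\mu\times\nu}(D_i+D_i')=-\ln Q^n(A\times B)$. Now average~\eqref{eq:rect} over the rectangles with weights $Q^n(A\times B)$. The terms $h_i$ average to $\E_Qh=0$. The divergence between the two laws of the rectangle is therefore at most $32v(m+1)\ln2$, and Pinsker's inequality completes the proof.
\end{proof}

We now construct the noise. Let $T=1/(2000\eps)\ge10$ and $a=1/(100T)=20\eps$. Abbreviate $V=V(T)$, $\kappa=\kappa(T)$, $\Psi=\Psi(T)$ and $p=\Pr(|X|\ge T)\le V/T^2$. Let
\begin{align}
Y=aX+Z,\qquad Z=Z_0+a\sum_{j=1}^GX_j',
\end{align}
where all the ingredients are independent, $Z_0$ has density $e^{-|z|}/2$, the $X_j'$ are distributed as $X$ given $|X|\ge T$, and
\begin{align}
\Pr(G=j)=(1-u)u^j\quad(j\ge0),\qquad u=\frac{pT^2}{2V}\le\frac12 .
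\end{align}
If $p=0$ we take $G=0$, and all the terms below that involve $|X|\ge T$ vanish. The noise thus contains decoys of Alice's large samples.

Since $\E G^2\le6u$, we have $\Var Y\le a^2+2+6ua^2V/p\le4$. After standardizing $Y$, the law $P$ of $(X,Y)$ is a member of $\mathscr F(p_X)$ with correlation at least $10\eps$. The product $Q$ of its marginals is a member with correlation zero.

Let $q$ and $g$ be the densities of $Z$ and $Y$. As $q$ is a mixture of shifted Laplace densities, $\ln q$ is $1$-Lipschitz, and so $g\ge(1-p)e^{-aT}q\ge0.98\,q$. Comparing the laws of $G+1$ and $G$ shows that $\E q(y-aX_1')\le q(y)/u$. With $\tau(x)=x\ind\{|x|<T\}$, define
\begin{align}
e_0(x,y)=\frac{q(y-a\tau(x))-q(y)}{g(y)},\qquad
e_1(x,y)=\ind\{|x|\ge T\}\frac{q(y-ax)-q(y)}{g(y)},
\end{align}
and $h_j(x,y)=e_j(x,y)-\E e_j(X,y)$. The kernels $h_0,h_1$ are centered, and $P=P_{h_0+h_1}$.

For the first kernel, $|h_0|\le w=2a(|\tau|+1)\le1/8$. Integrating the tail bound in~\eqref{eq:facts} gives $\E e^{\kappa\tau^2/2}\le5$. With $v=16a^2/\kappa=0.0016/\Psi$ we obtain $\E e^{w^2/v}\le5e^{\kappa/2}\le e^5$, so Lemma~\ref{lm:bulk} applies.

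For the second kernel, $\int|e_1|g\le2$ and $\E|e_1(X,y)|\le p(1/u+1)/0.98\le4V/T^2$. Centering does not increase the norm, so by~\eqref{eq:schur} and~\eqref{eq:facts},
\begin{align}
\|h_1\|\le\sqrt{8V/T^2}\le\min\{0.3,\ 6e^{-\Psi/2}\}.
\end{align}
Lemmas~\ref{lm:spectral} and~\ref{lm:bulk} now show that every $m$-bit event satisfies
\begin{align}\label{eq:adv}
|P^n(E)-Q^n(E)|\le0.16\sqrt{(m+1)/\Psi}+6\cdot2^{m/2}e^{-\Psi/2}.
\end{align}

Take a protocol of cost $k$ and risk at most $\eps^2$. Let $E$ be the event that it halts within $m=\lfloor10k\rfloor$ bits with $\hat\rho>5\eps$. By Markov's inequality, $P^n(E)\ge0.86$ and $Q^n(E)\le0.04$. If $m+1\le\Psi$, the right-hand side of~\eqref{eq:adv} is at most $0.16+6(2/e)^{\Psi/2}$. Since $\Psi\ge2\ln T$, this is a contradiction once $\eps_0$ is small. Hence $10k+1>\Psi$, and $k\ge\Psi/20\ge c\,\Psi(1/\eps)$. \qed

\section{Exact constants for one-way protocols}\label{s:sharp}

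\subsection{Sub-Gaussian inputs}
Here we let Alice observe a zero-mean vector $\bX\in\mathbb R^d$ with a known distribution and a nonsingular covariance $\Sigma$. The family is
\begin{align}
Y=\brho^T\Sigma^{-1}\bX+Z,\qquad \E Y=0,\quad\E Y^2=1,
\end{align}
with $Z$ independent of $\bX$. Thus $\brho=\E Y\bX$, and the error is $\E\|\hat\brho-\brho\|^2$. Let $\Lambda(\lambda)=\ln\E\exp(\lambda^T\Sigma^{-1}\bX)$, and let $\mathcal G$ be the set of symmetric matrices $\Gamma$ such that $\Lambda(\lambda)\le\lambda^T\Gamma\lambda/2$ for all $\lambda$. The input is sub-Gaussian when $\mathcal G$ is nonempty. Every $\Gamma\in\mathcal G$ satisfies $\Gamma\succeq\Sigma^{-1}$.

\begin{theorem}\label{thm:subg}
For every sub-Gaussian input,
\begin{align}
\lim_{k\to\infty}kR_1(k)=\frac1{2\ln2}\,\sup_{\Gamma\in\mathcal G}\big(\tr\Gamma^{-1/2}\big)^2 .
\end{align}
For a scalar input of unit variance, the limit is $1/(2\sigma_*^2\ln2)$.
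\end{theorem}
\begin{proof}
We prove the upper bound here, and the lower bound in Subsection~\ref{ss:lower}. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. It is finite near the origin, and $\Lambda^*(v)\ge c\|v\|^2$. Hence the closed convex hull of the matrices $vv^T/\Lambda^*(v)$, over $0<\Lambda^*(v)<\infty$, is compact and contains a positive definite matrix. Let $M$ minimize $\tr M^{-1}$ over this hull, and let $m_*$ be the minimum.

As in the theory of optimal design~\cite{Kiefer}, differentiating toward $vv^T/\Lambda^*(v)$ gives $v^TM^{-2}v\le m_*\Lambda^*(v)$ for all $v$. By Legendre duality $\Gamma=m_*M^2/2$ lies in $\mathcal G$, and $(\tr\Gamma^{-1/2})^2=2m_*$. It therefore suffices to approach the risk $m_*/(k\ln2)$.

Approximate $M$ by a finite convex combination $M'=\sum_jw_jv_jv_j^T/\Lambda^*(v_j)$, and fix a small $\delta>0$. For each $j$, Alice cuts fresh samples into blocks of length $n_j=\lfloor(1-\delta)w_jk\ln2/\Lambda^*(v_j)\rfloor$. She sends the index of the first block in which the average of $\Sigma^{-1}\bX$ is within $\delta$ of $v_j$, together with a description $\hat v_j$ of this average to precision $1/k$. By Cram\'er's theorem~\cite{DZ}, a block qualifies with probability at least $e^{-n_j(\Lambda^*(v_j)+o(1))}$. The total cost is thus at most $(1-\delta+o(1))k$.

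Bob averages his samples over the selected blocks to obtain $\bar Y_j$, and outputs $\hat M^{-1}\sum_jn_j\hat v_j\bar Y_j$, where $\hat M=\sum_jn_j\hat v_j\hat v_j^T$. Given Alice's samples, the bias is $O(1/k)$ and the covariance is at most $\hat M^{-1}$. Since $\hat M=(M'+O(\delta)+o(1))k\ln2$, the bound follows by letting $\delta\to0$ and $M'\to M$.
\end{proof}

\begin{example}[Gaussian vectors]
For a Gaussian input the best $\Gamma$ is $\Sigma^{-1}$, and the limit is $(\tr\Sigma^{1/2})^2/(2\ln2)$. When the entries have unit variance, the worst-case constant obtained in~\cite{HS} is $d^2/(2\ln2)$. The two agree for $\Sigma=\mathbf I_d$, and ours is strictly smaller for every other $\Sigma$.
\end{example}

\subsection{Weibull-type tails}
We return to the scalar family~\eqref{eq:model}. For the tails considered next, one extreme sample is worth more than any atypical block.
\begin{theorem}\label{thm:weibull}
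If $\Pr(|X|\ge t)=e^{-(b+o(1))t^\beta}$ for some $b>0$ and $0<\beta<2$, then
\begin{align}
R_1(k)=(1+o(1))\Big(\frac b{k\ln2}\Big)^{2/\beta}.
\end{align}
\end{theorem}
\begin{proof}
Proposition~\ref{pr:window} with $N=1$ and $\delta=s^{-2}$ gives risk $(1+o(1))/s^2$ at cost $(b+o(1))s^\beta/\ln2$. The lower bound is proved in the next subsection.
\end{proof}

\begin{example}[Laplace and stretched exponential tails]
For the Laplace input we have $b=\sqrt2$ and $\beta=1$, so $R_1(k)=(2+o(1))/(k\ln2)^2$. The threshold estimator of~\cite{HS} has variance $(2-\rho^2+o(1))/(k\ln2)^2$, and is therefore asymptotically minimax. For $\beta=1/m$ the optimal rate is $k^{-2m}$, whereas the bound given there is $O(k^{-2})$.
\end{example}

\subsection{Proof of the lower bounds}\label{ss:lower}
Two hypotheses are not enough for an exact constant. We need an interval of correlations that share one nearly Gaussian marginal $g$, so we must deconvolve $g$ by the law of $\rho X$ while keeping the result positive. This is possible when $g$ is band-limited and has polynomial tails.

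Fix $\gamma>3$ and let $\omega(y)=(1+|y|)^{-\gamma}$. Note that $\omega(y-s)\le(1+|s|)^\gamma\omega(y)$. For jointly distributed random variables $S,S'$, define
\begin{align}
\Delta(S,S')=\sup_y\frac{\E\big[\min\{1,|S-S'|\}\,(\omega(y-S)+\omega(y-S'))\big]}{\omega(y)} .
\end{align}
\begin{lemma}\label{lm:deconv}
There are densities $g$ with zero mean, unit variance, $c\omega\le g\le C\omega$ and $\fisher(g)$ arbitrarily close to $1$, that have the following property (with constants depending on $g$). To every $S$ with $\Delta(S,0)\le c$ there corresponds a smooth probability density $q_S$, with $q_0=g$, such that
\begin{align}
&\E q_S(y-S)=g(y),\qquad g/2\le q_S\le2g,\\
&|q_S^{(j)}|\le C\omega,\qquad|q_S^{(j)}-q_{S'}^{(j)}|\le C\Delta(S,S')\,\omega\qquad(j=0,1,2).
\end{align}
If $S=\vartheta^T\xi$ for a bounded random vector $\xi$, then $q_S^{(j)}$ is continuously differentiable in $\vartheta$, in the norm $\|u\|_\omega=\sup|u|/\omega$.
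\end{lemma}
\begin{proof}
See Appendix~\ref{ap:deconv}.
\end{proof}

The next lemma reduces Bob's Fisher information to a quantity that involves a single sample. Let $f(y|x)$ be a channel that is continuously differentiable in $\vartheta$, with a bounded score $s=\nabla_\vartheta\ln f$, and that maps $p_X$ to $g$. For an input law $\mu$, let $\mu f$ be the output density. In $L^2(\mu\times f)$, project each coordinate of $s$ onto the closure of the functions of the form $a(X)+b(Y)$, and let $G(\mu)$ be the sum of the squared norms of these projections.

\begin{lemma}\label{lm:fisher}
Condition on an event $\{X^n\in A\}$ of positive probability, and let $\mu_i$ be the conditional law of $X_i$ given $(Y^{<i},X^{>i})$. The Fisher information matrix $\fisher_A$ of $Y^n$ satisfies $\tr\fisher_A\le\sum_i\E G(\mu_i)$. Moreover,
\begin{align}\label{eq:budget}
\sum_i\E\big[D(\mu_i\|p_X)-D(\mu_if\|g)\big]\le-\ln p_X^n(A).
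\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:fisher}.
\end{proof}

We treat both theorems together. Let $\ell\to\infty$, let $W\in\mathbb R^d$ be a linear function of Alice's sample that may depend on $\ell$, and let $\xi=W\ind\{\|W\|<b_0\sqrt\ell\}$ for a constant $b_0$. We assume the following.
\begin{itemize}
\item[(A)] $\eta_\ell:=\E[(1+\|W\|)^4;W\ne\xi]=o(e^{-\ell})$.
\item[(B)] $\limsup_\ell\E e^{\lambda\|\xi\|^2/2}<\infty$ for every $\lambda<1$.
\item[(C)] For every fixed $D_0$, we have $\|\E_\mu\xi-\E\xi\|^2\le(2+o(1))D(\mu\|p_X)$ uniformly over the laws $\mu$ with $D(\mu\|p_X)\le D_0$.
\end{itemize}
Fix $g$ from Lemma~\ref{lm:deconv} with $\gamma=4$, fix $B>0$, and put $r=B/\sqrt\ell$. Let the coordinates of $\vartheta$ be independent, with density $r^{-1}\cos^2(\pi z/2r)$ on $[-r,r]$. Given $\vartheta$, let $Y=S+Z$, where $S=\vartheta^TW$ and $Z\sim q_S$ is independent of $X$. Since $Y\sim g$, this is a member of our family.

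\begin{proposition}\label{pr:message}
Uniformly over $n$, over sets $A$ with $p_X^n(A)\ge e^{-\ell}$, and over estimators $\hat\vartheta(Y^n)$, the Bayes errors $r_a=\E[(\hat\vartheta_a-\vartheta_a)^2\mid X^n\in A]$ satisfy
\begin{align}\label{eq:message}
\sum_{a=1}^d\frac1{r_a}\le\Big(2\fisher(g)+\frac{d\pi^2}{B^2}+o(1)\Big)\ell .
\end{align}
\end{proposition}
\begin{proof}
All the estimates below are uniform in $\vartheta\in[-r,r]^d$. Let $\tilde S=\vartheta^T\xi$, so that $|\tilde S|\le C$. From the definition of $\Delta$,
\begin{align}
\Delta(\vartheta^T\xi,\vartheta'^T\xi)\le C\|\vartheta-\vartheta'\|,\qquad
\Delta(S,\tilde S)\le2\eta_\ell,\qquad\Delta(S,0)\le Cr+2\eta_\ell .
\end{align}
Hence $q_S$ and $q=q_{\tilde S}$ exist for large $\ell$. Furthermore $\fisher(q)\to\fisher(g)$, and both $\nabla_\vartheta q$ and $\nabla_\vartheta q'$ are bounded by $C\omega$. We first analyze the truncated channel $f(y|x)=q(y-\vartheta^T\xi)$, which satisfies
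\begin{align}\label{eq:f}
cg\le f\le Cg,\qquad|f-g|\le Cr(1+\|\xi\|)g .
\end{align}
Let $\mu$ be an input law and $D=D(\mu\|p_X)$. Since $\mu f-g=\int(f-g)\,d(\mu-p_X)$, it follows from~\eqref{eq:BV2} and (B) that
\begin{align}\label{eq:out}
|\mu f-g|\le Cr\sqrt D\,g,\qquad\text{and so}\qquad D(\mu f\|g)\le Cr^2D .
\end{align}
We claim that for any $\delta>0$ and all large $\ell$, every $\mu$ satisfies
\begin{align}\label{eq:claim}
G(\mu)\le(2\fisher(g)+\delta)D .
\end{align}

\emph{Large divergence.} The score is $s=(\nabla_\vartheta q-\xi q')/q$, evaluated at the noise $Y-\vartheta^T\xi$. This noise has density $q$ and is independent of $X$. For any $\lambda\in(0,1)$, the Donsker--Varadhan inequality and (B) give
\begin{align}
\sqrt{G(\mu)}\le\sqrt{\E_\mu\|s\|^2}\le\sqrt{\fisher(q)\E_\mu\|\xi\|^2}+C\le\sqrt{2\fisher(q)(D+C_\lambda)/\lambda}+C .
\end{align}
Taking $\lambda$ close to $1$ proves~\eqref{eq:claim} for all $D$ above some constant $D_0$.

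\emph{Small divergence.} Let $D\le D_0$, and let $\varrho$ be the maximal correlation of $(X,Y)\sim\mu\times f$. By~\eqref{eq:f} and (B),
\begin{align}
\varrho^2\le\E_\mu\int\frac{(f-\mu f)^2}{\mu f}\le C\E_\mu\int\frac{(f-g)^2}g\le Cr^2(1+D_0)\to0 .
\end{align}
Now $\E[s|X]=0$, and $\E(a(X)+b(Y))^2\ge(1-\varrho^2)\E b(Y)^2$ for zero-mean $a,b$. Therefore
\begin{align}\label{eq:G}
G(\mu)\le\frac{\E\|\E[s|Y]\|^2}{1-\varrho^2}
=\frac1{1-\varrho^2}\int\frac{\|\int\nabla_\vartheta f(y|x)\,d\mu(x)\|^2}{\mu f(y)}\,dy .
\end{align}
The marginal $g$ does not depend on $\vartheta$, so in the inner integral we may replace $\mu$ by $\mu-p_X$. By the mean value theorem,
\begin{align}
\nabla_\vartheta f(y|x)=\nabla_\vartheta q(y)-\xi q'(y)+O\big(r(1+\|\xi\|^2)\omega(y)\big).
\end{align}
The first term does not depend on $x$ and integrates to zero. By~\eqref{eq:BV1} and (B), the inner integral is thus $-(\E_\mu\xi-\E\xi)q'(y)+O(r\sqrt D\,\omega(y))$. Substituting into~\eqref{eq:G} and using~\eqref{eq:out} and (C) proves~\eqref{eq:claim}.

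Lemma~\ref{lm:fisher}, together with~\eqref{eq:out} and~\eqref{eq:claim}, now gives $\tr\fisher_A\le(2\fisher(g)+o(1))\ell$. The van Trees inequality~\cite{GL} bounds the Bayes error of coordinate $a$ from below by $1/(\E(\fisher_A)_{aa}+\pi^2/r^2)$. This proves~\eqref{eq:message} for the truncated channel, and in particular each of its errors is at least $c/\ell$.

\emph{Removing the truncation.} Let $P_h$ and $P_{\tilde h}$ be the true and truncated joint laws. Both kernels are centered, and $\|\tilde h\|\le Cr$ by~\eqref{eq:f}. By Lemma~\ref{lm:deconv}, $|h-\tilde h|$ is at most $C\eta_\ell$ where $W=\xi$, and at most $C(1+\|W\|)^4$ elsewhere. Also $\int|h-\tilde h|g\le2$. Hence~\eqref{eq:schur} and (A) give $\|h-\tilde h\|\le C\sqrt{\eta_\ell}=o(e^{-\ell/2})$.

We may assume that $|\hat\vartheta_a|\le r$. Apply~\eqref{eq:spec} with $u=\ind_A/p_X^n(A)$ and $v=(\hat\vartheta_a-\vartheta_a)^2$, for which $\|u\|_2\le e^{\ell/2}$ and $\|v\|_2\le4r^2$. The errors in the two models then differ by $o(1/\ell)$, and~\eqref{eq:message} follows.
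\end{proof}

\paragraph{Sub-Gaussian inputs.}
Fix $\Gamma\in\mathcal G$, and rotate the coordinates so that it is diagonal. Take $W=\Gamma^{-1/2}\Sigma^{-1}\bX$, $\vartheta=\Gamma^{1/2}\brho$ and $b_0=2$. Then $\E e^{z^TW}\le e^{\|z\|^2/2}$, and averaging over a Gaussian $z$ gives $\E e^{\lambda\|W\|^2/2}\le(1-\lambda)^{-d/2}$ for $0<\lambda<1$. This implies (A) and (B). The Donsker--Varadhan inequality gives $\|\E_\mu W\|^2\le2D(\mu\|p_X)$. Since $\|W-\xi\|\le\|W\|^2/\sqrt\ell$, condition (C) follows from~\eqref{eq:BV1}. The conditional error in $\brho$ is
\begin{align}\label{eq:condsub}
\sum_a\frac{r_a}{\Gamma_{aa}}\ge\frac{(\tr\Gamma^{-1/2})^2}{\sum_a1/r_a}\ge\frac{(\tr\Gamma^{-1/2})^2}{(2\fisher(g)+d\pi^2/B^2+o(1))\,\ell}.
\end{align}

\paragraph{Weibull-type tails.}
Fix $\eta>0$ and let $t=(1+\eta)(\ell/b)^{1/\beta}$. Take $W=X\sqrt{2\ell}/t$, $\vartheta=\rho t/\sqrt{2\ell}$ and $b_0=\sqrt2$, so that the truncation is at $|X|=t$. Note that $\sqrt\ell/t\to0$. All the moments of $X$ are finite and $\Pr(|X|\ge t)=e^{-((1+\eta)^\beta+o(1))\ell}$, so (A) follows from H\"older's inequality. There is a constant $x_0$ such that
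\begin{align}
-\ln\Pr(|X|\ge x)\ge\ell(x/t)^\beta\ge\ell(x/t)^2\qquad(x_0\le x\le t).
\end{align}
Hence $\Pr(|\xi|\ge z)\le e^{-z^2/2}$ for $z\ge1$ and large $\ell$, which gives (B). Since $\xi\to0$ in probability, (B) implies that $\E e^{2N|\xi|}\to1$ for each fixed $N$. Applying~\eqref{eq:BV1} to $\varphi=N|\xi|$, with $N$ large in terms of $D_0$, gives (C). The conditional error in $\rho$ is
\begin{align}\label{eq:condwei}
\frac{2\ell}{t^2}\,r_1\ge\frac{2}{2\fisher(g)+\pi^2/B^2+o(1)}\cdot\frac{(b/\ell)^{2/\beta}}{(1+\eta)^2}.
\end{align}

\paragraph{Averaging over the message.}
Let $\mathcal R(\ell)$ denote $(\tr\Gamma^{-1/2})^2/(2\ell)$ in the first case and $(b/\ell)^{2/\beta}$ in the second. In both cases $\mathcal R(\ell)\propto\ell^{-\chi}$ for some $\chi\ge1$, and the width of the prior on the correlation is proportional to $B\ell^{-\chi/2}$.

Put $\bar k=k\ln2$, fix a small $\delta>0$, and let $u$ range over the multiples of $\delta$ in $(0,3]$. The choices $\ell=u\bar k$ and $B=B_0u^{\chi/2}$ all define the same prior on the same distributions. Take $B_0$ large, and $\fisher(g)-1$ and $\eta$ small. By~\eqref{eq:condsub} and~\eqref{eq:condwei}, for large $k$ and each such $u$, the Bayes error given any message of probability at least $e^{-u\bar k}$ is at least $(1-\delta)u^{-\chi}\mathcal R(\bar k)$. Here the seed is held fixed.

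It follows that a message of probability $e^{-z\bar k}$ leaves an error of at least
\begin{align}
(1-\delta)\big(1-\chi(z+\delta-1)\big)\mathcal R(\bar k).
\end{align}
For $z\le2$ this holds because $u^{-\chi}\ge1-\chi(u-1)$, and for $z>2$ the bound is negative. The entropy of a prefix-free message is at most its expected length, so the average of $z$ over the message and the seed is at most $1$. Thus $R_1(k)\ge(1-\delta)(1-\chi\delta)\mathcal R(k\ln2)$ for large $k$. This completes the proofs of Theorems~\ref{thm:subg} and~\ref{thm:weibull}. \qed

\section{Pareto tails}\label{s:pareto}
Suppose that for large $|x|$ the input has a density bounded above and below by constant multiples of $|x|^{-1-\alpha}$, where $\alpha>2$. This includes the double-sided Pareto distribution of~\cite{HS}. Let Alice send the first index $J$ with $X_J\in[t,t+1]$, and let Bob output $Y_J/t$. The risk is at most $1/t^2$, and the cost is at most $(\alpha+1)\log t+C$. We show that no protocol is better to first order.

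\begin{theorem}\label{thm:pareto}
For such inputs, both $K(\eps)$ and $K_1(\eps)$ equal $(\alpha+1+o(1))\log(1/\eps)$. Equivalently, both $R(k)$ and $R_1(k)$ equal $2^{-(2/(\alpha+1)+o(1))k}$.
\end{theorem}

The lower bound arises as $\alpha+1=(\alpha-2)+3$. Bob's samples can have tails almost as heavy as $t^{-2}$, which leaves $(\alpha-2)\log(1/\eps)$ bits to be spent on locating an input of size $1/\eps$. The other $3\log(1/\eps)$ bits are needed because, under independence, a typical value of the estimate at resolution $\eps$ can appear with probability only $O(\eps^3)$. The two costs add up through~\eqref{eq:specE}. Since we will compare two dependent distributions, we need a substitute for Lemma~\ref{lm:bulk}.

\begin{lemma}\label{lm:poly}
Let $h,e$ be real centered kernels with $\|h\|\le1/4$ and $|e|\le\delta(1+h)$, where $0<\delta\le1/8$. Then $\|e\|\le\delta$, and every $m$-bit event satisfies $|P_{h+e}^n(E)-P_h^n(E)|\le C(m+1)^2\delta$.
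\end{lemma}
\begin{proof}
See Appendix~\ref{ap:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Only the lower bound remains. Fix $\theta\in(0,\alpha-2)$, let $\theta'=\min\{\theta,1\}$, and take $g$ from Lemma~\ref{lm:deconv} with $\gamma=1+\alpha-\theta>3$. For $|\rho|\le1$,
\begin{align}\label{eq:hide}
\E\big[(1+|X|)^\theta\omega(y-\rho X)\big]\le C\omega(y).
\end{align}
For bounded $y$, and for the part where $|\rho X|\le|y|/2$, this follows from $\E|X|^\theta<\infty$. On the remaining part, the density of $X$ times $(1+|x|)^\theta$ is at most $C|\rho/y|^\gamma$, while $\int\omega(y-\rho x)dx\le C/|\rho|$.

By~\eqref{eq:hide}, $\Delta(\rho X,\rho'X)\le C|\rho-\rho'|^{\theta'}$. For small $|\rho|$, Lemma~\ref{lm:deconv} therefore provides a member $P_{h_\rho}$ of $\mathscr F(p_X)$ with correlation $\rho$, where
\begin{align}
1+h_\rho(x,y)=\frac{q_{\rho X}(y-\rho x)}{g(y)},\qquad h_0=0 .
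\end{align}

Let $t\ge2$ and $|\rho-\rho'|t\le1$. Let $d_0$ and $d_1$ be the restrictions of $h_{\rho'}-h_\rho$ to $|x|<t$ and to $|x|\ge t$. Center them by setting
\begin{align}
e_j(x,y)=d_j(x,y)-\frac{\ind\{|x|\le2\}}{\Pr(|X|\le2)}\E d_j(X,y).
\end{align}
Then $h_{\rho'}=h_\rho+e_0+e_1$, and we claim that
\begin{align}\label{eq:split}
|e_0|\le\delta(1+h_\rho),\qquad\|e_1\|\le Ct^{-\theta/2},\qquad\text{where }\ \delta=C\big(|\rho-\rho'|t+|\rho-\rho'|^{\theta'}\big).
\end{align}
Indeed, Lemma~\ref{lm:deconv} gives the first bound for $d_0$, and hence $|\E d_0(X,y)|\le\delta$. The bound extends to $e_0$ because $1+h_\rho\ge c$ for $|x|\le2$. The second bound follows from~\eqref{eq:schur}, since $\int|d_1|g\le2$, and $\E|d_1(X,y)|\le Ct^{-\theta}$ by~\eqref{eq:hide}. Taking $\rho=0$ and $t=|\rho'|^{-1/2}$ in~\eqref{eq:split} shows that $\|h_{\rho'}\|\to0$ as $\rho'\to0$. Fix $r>0$ such that $\|h_\rho\|\le1/4$ for all $|\rho|\le r$.

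Consider a protocol with risk at most $\eps^2$ and cost $k\le(\alpha+1)\log(1/\eps)$. Fix $\eta\in(0,1)$ and let $m=\lfloor(1+\eta)k\rfloor$. Under every member of the family, the protocol halts within $m$ bits with probability at least $\eta/2$. Place a grid of spacing $s=8\eps/\sqrt\eta$ in $[r/2,r]$. For a grid point $\rho'$, let $E_{\rho'}$ be the event that the protocol halts within $m$ bits with $|\hat\rho-\rho'|<s/2$.

For small $\eps$ there are at least $c/\eps$ of these events. They are disjoint, and each implies $\hat\rho\ge r/4$, which has probability at most $C\eps^2$ under $Q^n$. So one of them, $E=E_{\rho'}$, satisfies $Q^n(E)\le C\eps^3$. Put $\rho=\rho'-s$. By Chebyshev's inequality, $P^n_{h_{\rho'}}(E)\ge\eta/2-\eta/16$ and $P^n_{h_\rho}(E)\le\eta/16$.

Now take $t=\eps^{-(1-\eta)}$ in~\eqref{eq:split}. Pass from $h_\rho$ to $h_\rho+e_0$ using Lemma~\ref{lm:poly}, and from there to $h_{\rho'}$ using~\eqref{eq:specE}. This gives
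\begin{align}
\eta/4\le C(m+1)^2(\eps^\eta+\eps^{\theta'})+C\sqrt{2^m\eps^{3+(1-\eta)\theta}} .
\end{align}
The first term vanishes as $\eps\to0$. Hence $(1+\eta)k\ge(3+(1-\eta)\theta)\log(1/\eps)-C$. Letting $\eta\to0$ and $\theta\to\alpha-2$ completes the proof.
\end{proof}

\section{Conclusions}
In an additive noise family, the value of a bit is decided by the tail of the input. The functional~\eqref{eq:Psi} gives the required communication up to universal constants, over the whole range from the rate $1/k$ to exponential decay, and a single message always suffices. Each lower bound uses only distributions with identical marginals, so it remains valid when both marginals are known exactly.

The exact constants of Section~\ref{s:sharp} are proved for one-way protocols only. For scalar inputs, Theorem~\ref{thm:main} shows that interaction saves at most a universal factor in the number of bits, but we have not determined this factor. It would also be interesting to find the counterpart of~\eqref{eq:Psi} for vector inputs, with constants that do not depend on the dimension.

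\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:deconv}}\label{ap:deconv}
Mix the standard normal density with a small proportion of the density proportional to $(1+y^2)^{-\gamma/2}$, which has finite variance and finite Fisher information. Convolve the mixture with an even Schwartz density of small variance whose Fourier transform is compactly supported. Such a density is obtained by squaring, dilating and normalizing the Fourier transform of an even smooth bump. Finally, rescale to unit variance, and call the result $g$. Then $c\omega\le g\le C\omega$. Fisher information is convex and does not increase under convolution, so $\fisher(g)$ can be made arbitrarily close to $1$.

Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ on the support of $\hat g$, and let $u_S(y)=\psi(y)-\E\psi(y-S)$. Since
\begin{align}
|\psi(y-s)-\psi(y-s')|\le C\min\{1,|s-s'|\}\,(\omega(y-s)+\omega(y-s')),
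\end{align}
we have $\|u_S-u_{S'}\|_\omega\le C\Delta(S,S')$. Moreover $\omega*\omega\le C\omega$, so $\|u*v\|_\omega\le C\|u\|_\omega\|v\|_\omega$. For small $\Delta(S,0)$, the series
\begin{align}
q_S=g+\sum_{j\ge1}g*u_S^{*j}
\end{align}
therefore converges geometrically in this norm, and $\|q_S-q_{S'}\|_\omega\le C\Delta(S,S')$. Taking $S'=0$ gives $g/2\le q_S\le2g$.

On the support of $\hat g$, the function $1-\hat u_S$ is the Fourier transform of the law of $S$. Since $\hat q_S=\hat g/(1-\hat u_S)$, we obtain $\E q_S(y-S)=g(y)$, and in particular $\int q_S=1$. Also $q_S=q_S*\psi$, so $q_S^{(j)}=q_S*\psi^{(j)}$, which gives the bounds on the derivatives. Finally, for bounded $\xi$ the map $\vartheta\mapsto u_{\vartheta^T\xi}$ is continuously differentiable in $\|\cdot\|_\omega$, and $q_S$ is a convergent power series in $u_S$.

\subsection{Proof of Lemma~\ref{lm:fisher}}\label{ap:fisher}
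Everything is conditioned on $X^n\in A$. Let $U_i=(Y^{<i},X^{>i})$ and $H_i=(Y^{\le i},X^{>i})$. Given $U_i$, the pair $(X_i,Y_i)$ has law $\mu_i\times f$. The sequence $X^n=H_0,H_1,\dots,H_n=Y^n$ is a Markov chain, whose $i$-th step passes $X_i$ through the channel.

Let $s_i=s(X_i,Y_i)$. These vectors are independent and have zero mean given $X^n$, so they are orthogonal. Let $\hat s_i$ be the coordinatewise projection of $s_i$ onto the closure of the functions $a(H_{i-1})+b(H_i)$, and let $\zeta_i=s_i-\hat s_i$. Given $U_i$, such functions are additive in $(X_i,Y_i)$, and hence $\E\|\hat s_i\|^2\le\E G(\mu_i)$.

The residual $\zeta_i$ is a function of $(H_{i-1},H_i)$, and it has zero mean given either one of them. By the Markov property, it is orthogonal to every function of $(H_0,\dots,H_{i-1})$ and to every function of $(H_i,\dots,H_n)$. In particular $\E[\zeta_i|Y^n]=0$, and $\zeta_i$ is orthogonal to $s_j$ and $\zeta_j$ for $j\ne i$. It follows that the $\hat s_i$ are orthogonal. The score of $Y^n$ is $\E[\sum_is_i|Y^n]=\E[\sum_i\hat s_i|Y^n]$, so $\tr\fisher_A\le\sum_i\E\|\hat s_i\|^2$. This is the first claim.

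For~\eqref{eq:budget}, let $F_i$ be the divergence of the law of $H_i$ from $g^i\times p_X^{n-i}$. By data processing, $0\le F_i\le F_0=-\ln p_X^n(A)$. Since $H_{i-1}=(U_i,X_i)$ and $H_i=(U_i,Y_i)$, the chain rule shows that the $i$-th term of~\eqref{eq:budget} equals $F_{i-1}-F_i$, and the sum telescopes.

\subsection{Proof of Lemma~\ref{lm:poly}}\label{ap:poly}
The kernel $1+h$ is nonnegative and has unit mean in each variable, so~\eqref{eq:schur} gives $\|e\|\le\delta$. Consider the polynomial $F(z)=P^n_{h+ze/\delta}(E)$. For real $|z|\le1$ its value is a probability. For complex $|z|\le1/4$ we have $|F(z)|\le2^{m/2}$ by Lemma~\ref{lm:spectral}, so by Cauchy's estimate its $j$-th coefficient is at most $2^{m/2}4^j$ in absolute value.

On $[-1/8,1/8]$, the terms of degree above $m$ therefore contribute at most $1$ to $|F|$, and at most $8(m+2)2^{-m/2}\le C$ to $|F'|$. The remaining terms form a polynomial of degree at most $m$ that is bounded by $2$ on this interval. By Markov's inequality for polynomials, its derivative there is at most $16m^2$. Hence $|F(\delta)-F(0)|\le(16m^2+C)\delta$.

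\end{document}
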